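\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\gd}{\gamma_{\rm dis}}
\newcommand{\gc}{\gamma_{\rm cen}}
\newcommand{\tO}{\tilde{O}}

\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Problem}{Problem}
\newtheorem{Definition}{Definition}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}

\begin{document}

\title{Bearing-based Formation under Sensor Noise:\\ The Price of No Communication\\ and of No Disturbance Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
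\maketitle

\begin{abstract}
This paper studies the leader-follower bearing-based formation of double integrators on an undirected localizable graph. The relative measurements contain white noise, and the disturbances range over an arbitrary bounded, shift-invariant class. Performance is the worst-case long-run average of the mean-square formation error. Control effort is not penalized, and control laws are required to have polynomial transient and moment bounds. Assuming that the followers form a connected subgraph, we prove two results. First, if the class constrains each follower separately, then control without communication loses at most a factor $12/\lambda$ against centralized control, where $\lambda$ is the smallest eigenvalue of the normalized bearing Laplacian of the followers. Second, ignorance of the class costs nothing. One communication-free law attains, for all classes and all such networks at once, the optimal performance of the communication-free laws designed for the given class and network. In particular, it rejects every almost periodic disturbance in time-averaged mean square. This law needs the noise intensity, agent indices and a common clock. It is a switching law, and one step of its design is nonconstructive.
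\end{abstract}

\section{Introduction}\label{sec1}

In a bearing-based formation, the desired shape is prescribed through the directions between neighboring agents, and a few leaders fix its position and scale. The target is uniquely determined exactly when the follower block of the bearing Laplacian is nonsingular \cite{zz16}. Linear laws with which double integrators track such a target were given in \cite{zz17}.

The results on disturbance rejection for these formations are each tied to one class of signals. Constant disturbances were treated in \cite{zz17}, and disturbances with a known bound in \cite{trinh21}. Adaptive variable-structure laws remove the need for the bound for single integrators \cite{nguyen23,trinh26}. Cheng and Huang \cite{ch23}, whose paper is our starting point, rejected trigonometric polynomials by smooth laws built on the canonical internal model, first with known and then with unknown frequencies. See \cite{he26} for a related design for nonlinear plants.

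The two theorems of \cite{ch23} show that, for those disturbances and exact measurements, nothing is lost asymptotically by acting locally or by not knowing the frequencies. We ask how much of this conclusion holds for a general class of disturbances. The question becomes quantitative once the sensors are noisy, because high gain then amplifies the noise and the best attainable error depends on the class. For a single known linear plant with noise and unknown sinusoids, Li and Weiss \cite{li26} recently recovered the performance of a particular known-frequency regulator. Our benchmark is the optimal law of a network. The followers hold different information and influence each other's measurements, and for problems of this kind the optimal law is in general nonlinear and unknown \cite{wits68}.

In this paper, we allow any bounded, shift-invariant class $\DD$, on any undirected localizable network whose followers form a connected subgraph. Let $\gc(\DD)$ and $\gd(\DD)$ be the optimal worst-case average errors of centralized and of communication-free laws designed with full knowledge of $\DD$ and of the network (Definition \ref{level}). We prove the following.
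\begin{itemize}
\item If $\DD$ is a product of classes of the individual followers, as is the case for separate exosystems, then $\gd(\DD)\le 12\gc(\DD)/\lambda$. The factor depends only on the normalized bearing Laplacian, and not on the class or the noise level.
\item There is one communication-free law, independent of $\DD$ and of any global data of the network, whose worst-case average error equals $\gd(\DD)$ for every $\DD$.
\end{itemize}
Hence, if some centralized law that knows the exosystems can make the average error zero, then so does this one law. We are not aware of an earlier result of either type for formation control.

Several ingredients come from other areas. Our internal model has the form of a Wonham filter \cite{wonham}, and its analysis follows that of second-order exponential weights \cite{koolen}. Adding up the linearized regrets of the agents is an idea used by Ghai et al. \cite{ghai}. Their agents observe the inputs of all other agents and compete with convexly parameterized policies. Ours observe no other inputs and compete with general nonlinear laws. The link between information and mean-square error goes back to Duncan \cite{duncan}. Searching a list of controllers and discarding those that fail is the principle of \cite{mart,saf}. Signaling through the plant appears in \cite{wits68,kob}, and finite approximations of team problems in \cite{saldi}. Finally, it is known that zero-entropy and almost periodic signals can be recovered from noise in open loop \cite{furst,lpp}.

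Section \ref{sec2} describes the model and states the problem. Section \ref{sec3} contains the results and their proofs, and Section \ref{sec4} concludes.

\medskip
\noindent{\em Notation.} $\col(\cdot)$ stacks column vectors and $\|\cdot\|$ is the Euclidean norm. For a random vector, $\|x\|_r=(\Ex\|x\|^r)^{1/r}$. $\KL$ is the relative entropy, and $\log$ is the natural logarithm. The letter $K$ denotes positive constants that depend only on the network, the noise intensity and $\DD$, and may change from line to line.

\section{Preliminaries and Problem Formulation}\label{sec2}

\subsection{Preliminaries}

Consider $n$ agents in $\RR^d$, $d\ge2$, with leaders $\VV_l=\{1,\dots,n_l\}$ and followers $\VV_f=\{n_l+1,\dots,n\}$. The sensing graph is undirected, and $\NN_i$ is the neighbor set of agent $i$. The followers obey
\begin{equation}\label{sys}
\dot p_i=v_i,\qquad \dot v_i=u_i+d_i,\qquad i\in\VV_f,
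\end{equation}
where $u_i$ is the input and $d_i$ is the disturbance. Write $p_{ij}=p_i-p_j$, $v_{ij}=v_i-v_j$ and $d_f=\col(d_i)_{i\in\VV_f}$.

The target formation $p^*(t)$ translates with a constant velocity and has constant bearings $g^*_{ij}$ on the edges. The leaders are at their target positions. With $P_{ij}=I_d-g_{ij}^*g_{ij}^{*T}$, we have $P_{ij}(p_i^*-p_j^*)=0$. Let $\tilde p$ and $\tilde v$ stack the position and velocity errors of the followers, and let $x=\col(\tilde p,\tilde v)$. In terms of $U_i(t)=\int_0^tu_i\,\dd\tau$ and $U=\col(U_i)_{i\in\VV_f}$,
\begin{equation}\label{resp}
x(t)=x^o(t)+\col\Big(\int_0^tU\,\dd\tau,\ U(t)\Big).
\end{equation}
Here $x^o=\col(p^o,v^o)$ is the response to $x(0)$ and $d_f$ under zero input.

The follower block $B$ of the bearing Laplacian, denoted by $B_{ff}$ in \cite{ch23}, is the symmetric matrix defined by
\[
y^TBy=\sum_{\text{edges }\{i,j\}}\|P_{ij}(y_i-y_j)\|^2,\qquad y_j=0\ \text{ for } j\in\VV_l .
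\]
Its diagonal blocks are $D_i=\sum_{j\in\NN_i}P_{ij}$. Let $D=\mbox{block diag}(D_i)$. If $B$ is nonsingular and $\lambda>0$ is the smallest eigenvalue of $D^{-1/2}BD^{-1/2}$, then
\begin{equation}\label{BD}
\lambda D\le B\le 2D .
\end{equation}

For each $j\in\NN_i$, follower $i$ measures the projected relative position and velocity in white noise:
\begin{equation}\label{meas}
\dd Y^p_{ij}=P_{ij}p_{ij}\,\dd t+\sigma\,\dd W^p_{ij},\qquad
\dd Y^v_{ij}=P_{ij}v_{ij}\,\dd t+\sigma\,\dd W^v_{ij}.
\end{equation}
Here $\sigma>0$, the $W$'s are independent standard Wiener processes, and the $Y$'s start at zero. We stack the measurements of follower $i$ as $\dd Y_i=C_ix\,\dd t+\sigma\,\dd W_i$, and those of all followers as $\dd Y=Cx\,\dd t+\sigma\,\dd W$. The \emph{cost} is the accumulated formation error
\[
J_T=\int_0^T\|Cx\|^2\dd t=\int_0^T\sum_{i\in\VV_f}\sum_{j\in\NN_i}\big(\|P_{ij}p_{ij}\|^2+\|P_{ij}v_{ij}\|^2\big)\dd t .
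\]
Every edge that meets a follower is counted once or twice. Thus
\begin{equation}\label{Q}
\|Cx\|^2=\tilde p^TQ\tilde p+\tilde v^TQ\tilde v\quad\text{for a matrix $Q$ with } B\le Q\le 2B .
\end{equation}

We need the following standard consequences of Girsanov's theorem. Let $\mathsf P_0$ be the distribution of $\sigma W$ on $[0,T]$.

\begin{Lemma}[Ch. 6--7 of \cite{ls}; Proposition 1 of \cite{lehec}]\label{gir}
(i) Let $b$ be a predictable functional on path space with $\int_0^T\|b(y)\|^2\dd t\le c$ for every path $y$. Then $\dd Y=b(Y)\dd t+\sigma\,\dd W$ has a weak solution. Its distribution $\mathsf P_b$ is unique, and
\[
\frac{\dd\mathsf P_b}{\dd\mathsf P_0}=\exp\Big(\frac1{\sigma^2}\int_0^Tb^T\dd Y-\frac1{2\sigma^2}\int_0^T\|b\|^2\dd t\Big).
\]
This density has second moment at most $e^{c/\sigma^2}$ under $\mathsf P_0$. For two such functionals,
\begin{equation}\label{klf}
\KL(\mathsf P_b\|\mathsf P_{b'})=\frac1{2\sigma^2}\Ex_{\mathsf P_b}\int_0^T\|b-b'\|^2\dd t .
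\end{equation}
(ii) If $\dd Y=b\,\dd t+\sigma\,\dd W$ for any adapted square-integrable process $b$, then the distribution $\mathsf P$ of $Y$ satisfies $\KL(\mathsf P\|\mathsf P_0)\le\frac1{2\sigma^2}\Ex\int_0^T\|b\|^2\dd t$.
\end{Lemma}

We also use the Gibbs formula for distributions on a finite set:
\begin{equation}\label{gibbs}
-\log\Ex_\pi e^{-f}=\min_\rho\big(\Ex_\rho f+\KL(\rho\|\pi)\big).
\end{equation}

\subsection{Problem Formulation}

A \emph{centralized law} is a predictable functional $U=F(Y)$. A \emph{distributed law} has the form
\begin{equation}\label{law}
U_i=F_i(Y_i),\qquad i\in\VV_f,
\end{equation}
with predictable $F_i$, so it uses no communication. The closed loop consists of \eqref{resp}, \eqref{meas} and the law. Solutions are understood in the weak sense, with $U$ locally square integrable. Dynamic, time-varying, discontinuous and impulsive laws are all allowed.

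\begin{Definition}\label{level}
A law \emph{achieves the level} $\gamma\ge0$ on a class $\DD$ of disturbances if there is a constant $c$ such that, for every $d_f\in\DD$ and every $x(0)$, the closed loop has a solution with
\begin{equation}\label{lev}
\Ex J_T\le\gamma T+(2+\|x(0)\|)^c,\qquad \Ex J_T^2\le(2+T+\|x(0)\|)^c
\end{equation}
for all $T\ge0$. The infima of the levels achieved by centralized and by distributed laws are denoted by $\gc(\DD)$ and $\gd(\DD)$.
\end{Definition}

The laws in these infima may depend on $\DD$, $\sigma$, the graph and all desired bearings.

\begin{Problem}\label{pro}
Bound $\gd(\DD)$ in terms of $\gc(\DD)$, and find a law of the form \eqref{law} that does not depend on $\DD$ and achieves every level $\gamma>\gd(\DD)$ on every class $\DD$.
\end{Problem}

We use three assumptions.

\begin{Assumption}\label{a1}
The formation is localizable, that is, $B$ is nonsingular.
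\end{Assumption}

\begin{Assumption}\label{a2}
The subgraph induced by the followers is connected.
\end{Assumption}

\begin{Assumption}\label{a3}
$\DD$ is a nonempty, uniformly bounded set of measurable signals on $[0,\infty)$, and $d_f(\tau+\cdot)\in\DD$ whenever $d_f\in\DD$ and $\tau\ge0$.
\end{Assumption}

\begin{Remark}
Under Assumption \ref{a1}, $\|x\|^2\le K\|Cx\|^2$, so the cost controls the position and velocity errors. If Assumption \ref{a2} fails, the network splits into subsystems that do not interact, and our results apply to each of them separately. Assumption \ref{a3} covers the continuous outputs of any linear or nonlinear exosystem on a compact invariant set, as well as the class of all signals with a given bound. We call $\DD$ a \emph{product class} if $\DD=\prod_{i\in\VV_f}\DD_i$. Separate exosystems, as in \cite{ch23}, give product classes.
\end{Remark}

\section{Main Results}\label{sec3}

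We first introduce an internal model that is made of candidate trajectories and needs no exosystem equation. We then treat the cases of a known and of an unknown class $\DD$.

\subsection{An internal model of candidate trajectories}

Let $s=\tilde p+\tilde v$. By \eqref{resp}, under any law,
\begin{equation}\label{saw}
s_i=a_i-w_i,\qquad a_i=U_i+\int_0^tU_i\,\dd\tau,\qquad w_i=-(p_i^o+v_i^o).
\end{equation}
The path $w_i$ depends only on the initial error and the disturbance of follower $i$. This follower can form $\bar Y_i=\sum_{j\in\NN_i}P_{ij}(Y^p_{ij}+Y^v_{ij})$, which has drift $(Bs)_i$ and quadratic variation $2\sigma^2D_i\,\dd t$.

Fix a horizon $T$. For each follower, take finitely many continuous paths $\phi_{im}:[0,T]\to\RR^d$ and a probability vector $\pi_i=(\pi_{im})_m$. With $\eta=\lambda/(2\sigma^2)$, consider the It\^o system
\begin{subequations}\label{im}
\begin{align}
\dd q_{im}&=\eta\,q_{im}(a_i-\phi_{im})^T\dd\bar Y_i, & q_{im}(0)&=\pi_{im},\label{im1}\\
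a_i&=\textstyle\sum_mq_{im}\phi_{im},\\
U_i&=\dot z_i=-z_i+a_i, & z_i(0)&=0 .
\end{align}
\end{subequations}
The signal $a_i$ here agrees with that in \eqref{saw}. Positive weights stay positive and zero weights stay zero. Moreover, $\dd(\sum_mq_{im}-1)=\eta(\sum_mq_{im}-1)a_i^T\dd\bar Y_i$. Hence $q_i$ remains a probability vector and exists on $[0,T]$. Solving \eqref{im1} under $\mathsf P_0$ represents $q_i$ as a predictable functional of $Y_i$ with values in the simplex. Thus \eqref{im} is a distributed law with $\|U_i\|\le2\max_{m,t}\|\phi_{im}(t)\|$, and its closed loop is well posed by Lemma \ref{gir}.

Define
\[
\|f\|_{D_i}^2=\int_0^Tf^TD_if\,\dd t,\qquad
H_i(\phi,w)=\exp\Big(-\frac{\lambda}{2\sigma^2}\|\phi-w\|_{D_i}^2\Big).
\]
The next lemma bounds the cost of the coupled network by terms that each involve one follower.

\begin{Lemma}\label{oracle}
Under Assumption \ref{a1}, for every initial error and every bounded disturbance, the law \eqref{im} gives
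\[
\Ex J_T\le2\tilde p(0)^TB\tilde p(0)-\frac{8\sigma^2}{\lambda}\sum_{i\in\VV_f}\log\sum_m\pi_{im}H_i(\phi_{im},w_i).
\]
\end{Lemma}

\begin{Proof}
Discard the candidates with $\pi_{im}=0$. All integrands are bounded, so It\^o's formula gives
\[
\Ex\log\frac{q_{im}(T)}{\pi_{im}}=\eta\,\Ex\int_0^T\Big[(a_i-\phi_{im})^T(Bs)_i-\frac\lambda2(a_i-\phi_{im})^TD_i(a_i-\phi_{im})\Big]\dd t .
\]
Let $\rho_i$ be any probability vectors. Since $\KL(\rho_i\|q_i(T))\ge0$, we have $\sum_m\rho_{im}\log(q_{im}(T)/\pi_{im})\le\KL(\rho_i\|\pi_i)$. Draw indices $m_i$ from $\rho_i$, independently of the closed loop, and put $e_i=\phi_{im_i}-w_i$. Then $a_i-\phi_{im_i}=s_i-e_i$. Summing over $i$ yields
\[
\eta\,\Ex\int_0^T\Big[(s-e)^TBs-\frac\lambda2(s-e)^TD(s-e)\Big]\dd t\le\sum_i\KL(\rho_i\|\pi_i).
\]
By \eqref{BD}, the bracket is at least
\[
(s-e)^TBs-\tfrac12(s-e)^TB(s-e)=\tfrac12s^TBs-\tfrac12e^TBe\ge\tfrac12s^TBs-e^TDe .
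\]
By \eqref{Q} and $2\tilde p^TB\tilde v=\frac{\dd}{\dd t}\tilde p^TB\tilde p$, we also have $J_T\le2\int_0^Ts^TBs\,\dd t+2\tilde p(0)^TB\tilde p(0)$. Therefore
\[
\Ex J_T\le2\tilde p(0)^TB\tilde p(0)+\frac{8\sigma^2}\lambda\sum_i\Big[\frac\lambda{2\sigma^2}\Ex\|e_i\|^2_{D_i}+\KL(\rho_i\|\pi_i)\Big].
\]
Minimizing over each $\rho_i$ by \eqref{gibbs} completes the proof.
\end{Proof}

\subsection{The class $\DD$ is known}

We now convert an arbitrary centralized law into a law of the form \eqref{im}. The proof feeds the centralized law with pure noise, which produces a joint distribution of candidates. A minimax argument then replaces this distribution by a product.

\begin{Theorem}\label{th1}
Let Assumption \ref{a1} hold and let $T>0$. For each $i\in\VV_f$, let $\mathcal S_i$ be a nonempty, uniformly bounded set of triples $(\tilde p_i(0),\tilde v_i(0),d_i)$. Suppose that a centralized law gives $\Ex J_T\le X$ for all data in $\prod_i\mathcal S_i$. Then, for every $\varepsilon>0$, some distributed law of the form \eqref{im} gives
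\[
\Ex J_T\le\frac{12}\lambda X+2\tilde p(0)^TB\tilde p(0)+\varepsilon
\]
for all these data. Its candidates $\phi_{im}$ lie in the closed convex hull of the set $\mathcal W_i$ of paths $w_i$ generated by $\mathcal S_i$.
\end{Theorem}

\begin{Proof}
The paths in $\mathcal W_i$ are uniformly bounded and uniformly Lipschitz. Their closed convex hull $\mathcal K_i$ in $C([0,T];\RR^d)$ is therefore compact. Let $\{\phi_{im}\}_m\subset\mathcal K_i$ be a finite net of $\mathcal K_i$. For a square-integrable path $a$, let $[a]_i$ be obtained by projecting $a$ onto $\mathcal K_i$ in the norm $\|\cdot\|_{D_i}$ and rounding to the net. For other paths, put $[a]_i=\phi_{i1}$. The projection does not increase the distance to any point of $\mathcal K_i$. Hence, for any $\delta>0$ and a sufficiently fine net,
\[
\|[a]_i-w\|^2_{D_i}\le\|a-w\|^2_{D_i}+\delta/n,\qquad w\in\mathcal W_i .
\]

Under the centralized law, the paths $a_i$ of \eqref{saw} are functionals of $Y$. Let $\nu$ be the distribution of $([a_i]_i)_{i\in\VV_f}$ when $Y$ has distribution $\mathsf P_0$. It does not depend on the data. Now fix data in $\prod_i\mathcal S_i$, and let $\rho$ be the distribution of the same tuple in closed loop. By Lemma \ref{gir}(ii) and data processing, $\KL(\rho\|\nu)\le X/(2\sigma^2)$. By \eqref{BD} and \eqref{Q},
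\[
\Ex\sum_i\|a_i-w_i\|_{D_i}^2=\Ex\int_0^Ts^TDs\,\dd t\le\frac{2X}\lambda .
\]
Thus \eqref{gibbs} gives
\begin{equation}\label{joint}
\Ex_{\phi\sim\nu}\prod_iH_i(\phi_i,w_i)\ge h:=\exp\Big(-\frac{3X+\lambda\delta}{2\sigma^2}\Big)\qquad\text{for all }w\in\prod_i\mathcal W_i .
\end{equation}

Let $h_i=\max_{\pi_i}\inf_{w\in\mathcal W_i}\sum_m\pi_{im}H_i(\phi_{im},w)$, and choose a maximizer $\pi_i$. We apply the minimax theorem for bounded games in which one player has finitely many strategies. For each $\delta'>0$, it gives a finitely supported distribution $\mu_i$ on $\mathcal W_i$ such that $\Ex_{w\sim\mu_i}H_i(\phi_{im},w)\le h_i+\delta'$ for all $m$. Averaging \eqref{joint} over independent $w_i\sim\mu_i$ gives $\prod_i(h_i+\delta')\ge h$. Hence $\prod_ih_i\ge h$. By Lemma \ref{oracle},
\[
\Ex J_T\le2\tilde p(0)^TB\tilde p(0)-\frac{8\sigma^2}\lambda\log h
=2\tilde p(0)^TB\tilde p(0)+\frac{12}\lambda X+4\delta .
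\]
It remains to take $\delta=\varepsilon/4$.
\end{Proof}

\subsection{The class $\DD$ is unknown}

Throughout this subsection, Assumptions \ref{a1} to \ref{a3} hold. The followers will try finite-horizon laws from a common list, estimate the resulting cost, and share the estimates through occasional motions. Between trials they use the \emph{damping law}
\begin{equation}\label{damp}
\dd u_i=-2u_i\,\dd t-2\,\dd\bar Y_i,
\end{equation}
which is always started from $u_i=0$. Each eigenvalue $\mu>0$ of $B$ contributes the Hurwitz polynomial $z^3+2z^2+2\mu z+2\mu$ to its closed loop. Hence damping for a time $t$ from an error $x$ gives
\begin{equation}\label{dest}
\|\col(x(t),u(t))\|\le Ke^{-t/K}\|x\|+K+\|G(t)\|,\qquad \|G(t)\|_r\le K\sqrt r\quad(r\ge1),
\end{equation}
where $G(t)$ is Gaussian and independent of everything before the damping starts. The expected cost of this interval is at most $K(\|x\|^2+t)$. In particular, $\gd(\DD)<\infty$.

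For integers $k\ge3$, put
\[
R_k=(\log k)^2,\qquad E_k=e^{R_k},\qquad |U|_k^2=\int_0^k\|U\|^2\dd t+\|U(k)\|^2 .
\]
Note that $E_k$ grows faster than every power of $k$ and more slowly than $e^{\sqrt k/K}$. Define
\begin{equation}\label{Vk}
V_k=\inf_F\ \sup_{d_f\in\DD,\ \|x(0)\|\le R_k}\Ex J_k,\qquad \bar\gamma=\limsup_{k\to\infty}\frac{V_k}k .
\end{equation}
The infimum is over the distributed laws with $\int_0^k\|U\|^2\dd t\le\sqrt{E_k}$ for every measurement path. The next lemma relates $\bar\gamma$ to our benchmark. It also shows that a trial can end with a small error, which is needed to join trials together.

\begin{Lemma}\label{hand}
We have $\bar\gamma\le\gd(\DD)$. Moreover, for all large $k$ there is a distributed law on $[0,k]$, with $|U|_k^2\le E_k$ for every measurement path, such that
\begin{equation}\label{good}
\Ex J_k\le(\bar\gamma+o(1))k,\qquad \Ex\|x(k)\|^2=o(k),
\end{equation}
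uniformly over $d_f\in\DD$ and $\|x(0)\|\le R_k$.
\end{Lemma}

\begin{Proof}
Take a distributed law that achieves a level $\gamma$. Modify it so that follower $i$ sets $U_i=0$ once $\int_0^t\|U_i\|^2\dd\tau$ reaches $\sqrt{E_k}/n$. By Lemma \ref{gir}(i), applied to the stopped drift, the two closed loops have the same distribution until the first follower stops. In the original loop, $\int_0^k\|U\|^2\dd t\le K(J_k+k^5)$. For large $k$, a stop before time $k$ therefore requires $J_k\ge\sqrt{E_k}/K$. By the second bound in \eqref{lev}, this has probability at most $k^{O(1)}/E_k$. The modified cost never exceeds $k^{O(1)}\sqrt{E_k}$. Thus $V_k\le\gamma k+(2+R_k)^c+o(1)$, which proves the first claim.

For the second claim, take a law whose worst-case cost in \eqref{Vk} is at most $V_k+1=O(k)$. Put $m=\log k$, $t_1=k-m$ and $z(t)=\int_0^tU\,\dd\tau$. Let $\Pi f$ be the affine function that fits $f$ best in $L^2[t_1-m^2,t_1]$, and let
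\[
\hat p=p^o+\Pi z=\Pi\tilde p+(p^o-\Pi p^o).
\]
On $[t_1,k]$, the value and slope of $\Pi\tilde p$ are bounded by $K\sqrt{J_k}/m$, because the fitting window has length $m^2$. Those of $p^o-\Pi p^o$ are bounded by $Km^4$, because $\ddot p^o=d_f$ is bounded and $\Pi$ fixes affine functions. Hence
\begin{equation}\label{phat}
\|\hat p\|^2+\|\dot{\hat p}\|^2\le K(J_k/m^2+m^8)\quad\text{on }[t_1,k].
\end{equation}

Let $\theta(t)=\sinh(k-t)/\sinh m$. The new law agrees with the old one up to $t_1$. On $(t_1,k)$, it takes $U$ to be the derivative of $\Pi z+\theta\,(z-\Pi z)(t_1)$, and it takes $U(k)$ to be the slope of $\Pi z$. Each follower can compute its part at time $t_1$, and $|U|_k^2\le k^{O(1)}\sqrt{E_k}\le E_k$. Since the new law is open loop after $t_1$, both loops can be realized on one probability space. The new position error on $[t_1,k]$ is
\[
\theta\,\tilde p(t_1)+\big(\hat p-\theta\,\hat p(t_1)\big),
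\]
and the new terminal error is $\col(\hat p(k),\dot{\hat p}(k))$.

The first term has cost $\coth m\cdot\tilde p(t_1)^TQ\tilde p(t_1)$. Every position path on $[t_1,k]$ that starts at $\tilde p(t_1)$, including the old one, has cost at least $\tanh m\cdot\tilde p(t_1)^TQ\tilde p(t_1)$. Indeed, the minimizer is $\tilde p(t_1)\cosh(k-t)/\cosh m$. By the triangle inequality and \eqref{phat}, the new cost $J_k'$ satisfies
\[
\sqrt{J_k'}\le\coth m\,\sqrt{J_k}+K\sqrt{J_k/m+m^9}.
\]
This inequality and \eqref{phat} give \eqref{good}.
\end{Proof}

\medskip
The law in Lemma \ref{hand} depends on the unknown class and network. We next show that a finite set of laws, fixed in advance, contains a substitute for it. A \emph{tuple} is a family $(F_1,\dots,F_k)$ in which $F_i$ causally maps $(Y^p_{ij},Y^v_{ij})_{j\le k}$ to an input $u_i$ on $[0,k]$. Follower $i$ uses $F_i$, with zero in place of the measurements it does not have. A tuple is \emph{sampled} if there is a finite partition of $[0,k]$ such that the input on each interval depends only on the measurements up to its left endpoint.

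\begin{Lemma}\label{lib}
For each $k\ge3$ there is a finite set $\LL_k$ of sampled tuples, depending only on $k$, $d$ and $\sigma$, with the following properties.
\begin{enumerate}
\item[(i)] For every measurement path, $|U_i|_k^2\le2E_k$ and $\|u_i\|\le\bar u_k$, where $\bar u_k$ is a constant.
\item[(ii)] Take any network with $n\le k$, and any distributed law with $|U|_k^2\le E_k$ for every path. Then some tuple in $\LL_k$ reproduces both $\Ex J_k$ and $\Ex\|x(k)\|^2$ to within $1$, for all $\|x(0)\|\le k$ and all $d_f$ bounded by $k$.
\end{enumerate}
\end{Lemma}

\begin{Proof}
There are finitely many graphs and leader sets with $n\le k$, so it suffices to treat one. Let $\Theta$ be the set of pairs $(C,x^o)$ arising from all desired bearings and all data in (ii). It is totally bounded for the norm $\|C\|+\max_{[0,k]}\|x^o\|$. Each law in (ii) defines a map
\[
\Theta\to\RR^2,\qquad (C,x^o)\mapsto\big(\Ex J_k,\ \Ex\|x(k)\|^2\big).
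\]
For a fixed measurement path, \eqref{resp} shows that $J_k$, $\|x(k)\|^2$ and the drift $Cx\in L^2[0,k]$ are bounded Lipschitz functions on $\Theta$. The constants depend on neither the path nor the law. By \eqref{klf} and Pinsker's inequality, the distribution of $Y$ is Lipschitz on $\Theta$ in total variation, again uniformly in the law. The maps above are therefore uniformly bounded and equicontinuous. By the Arzel\`a--Ascoli theorem, finitely many laws approximate all of them to within $1/2$.

It remains to approximate one such law $F$ by a sampled tuple. Bounded simple predictable functionals of $Y_i$ are dense among the predictable ones for the norm $(\Ex_{\mathsf P_0}|\cdot|_k^2)^{1/2}$. Take a sequence of them that converges to $F_i$. In each, going through the steps in order, replace a step by zero if it would raise $|U_i|^2_k$ above $2E_k$. The $\mathsf P_0$-probability of any replacement tends to zero. Then replace $U_i$ by its backward moving average, with $U_i=0$ for negative times and a sufficiently small window that is shorter than the last step. This preserves $U_i(k)$, does not increase $\int_0^k\|U_i\|^2\dd t$, and makes $u_i=\dot U_i$ bounded.

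We obtain sampled tuples $F^{(j)}$, each satisfying the bounds in (i) with its own input bound, such that $|F^{(j)}-F|_k$ is uniformly bounded and tends to zero in $\mathsf P_0$-probability. By Lemma \ref{gir}(i), the densities of the closed loops of $F$ are bounded in $L^2(\mathsf P_0)$, uniformly on $\Theta$. Hence $\Ex|F^{(j)}-F|_k^2\to0$ in these closed loops, uniformly on $\Theta$. By \eqref{klf} and Pinsker's inequality, the maps of $F^{(j)}$ converge uniformly to the map of $F$. We put one tuple with error at most $1/2$ into $\LL_k$.
\end{Proof}

\medskip
We can now describe the control law. Choose increasing integers $N_k$ with
\begin{equation}\label{Nk}
\log N_k\ge\max\{k,\ E_k,\ \bar u_k,\ |\LL_k|\}.
\end{equation}
List the pairs $(F,\alpha)\in\LL_k\times\{1/k,2/k,\dots,k\}$ in an order in which $\alpha$ is nondecreasing. The pair $(F,\alpha)$ stands for the hypothesis that $F$ costs at most $\alpha$ per unit time.

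Time is divided into \emph{stages} $k=3,4,\dots$. Stage $k$ consists of $N_{k+1}^{11}$ \emph{rounds}, and each of its rounds consists of $N=N_k$ \emph{epochs}. Every follower keeps a pointer into the list and resets it to the first pair at the start of each round. In an epoch, a follower $i$ whose pointer is at $(F,\alpha)$ acts as follows.

\begin{enumerate}
\item \emph{Testing.} It runs $N^8$ \emph{cycles}. A cycle is a \emph{trial} of length $k$, in which $F_i$ is applied to the increments of $Y_i$ since the start of the trial, followed by damping for a time $\lceil\sqrt k\rceil$. Testing lasts $L=N^8(k+\lceil\sqrt k\rceil)$. From the increments $\Delta Y_i$ over consecutive intervals of length $\delta=N^{-4}$, the follower computes
\begin{equation}\label{est}
\hat J_i=\sum\big(\|\Delta Y_i\|^2/\delta-\sigma^2\dim Y_i\big).
\end{equation}
Its \emph{report} is the multiple of $1/N$ in $[-N^2,N^2]$ nearest to $\hat J_i/L$.

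\item \emph{Signaling.} It writes its report, in $\lceil\log_2(2N^3+1)\rceil$ bits, into row $i$ of a binary table with $k$ rows. The other rows are zero, which encodes the number zero. There follow $k$ sweeps. Each sweep has one unit time slot for every index $j\le k$ and every table entry. Let
\[
\psi(\tau)=\sqrt2\col(\sin2\pi\tau,\sin4\pi\tau,\dots,\sin2d\pi\tau),\qquad 0\le\tau\le1 .
\]
In its slot, follower $j$ applies the pulse $u_j=N^2\dot\psi$ if that entry of its table is $1$. All other inputs are zero. A follower $i$ with $j\in\NN_i$ sets the same entry of its own table to $1$ if $-\int\psi^T\dd Y^v_{ij}>N^2/2$ over the slot.

\item \emph{Updating.} If the sum of the reports in its table exceeds $\alpha$, it moves its pointer to the next pair, provided there is one. (A row that encodes no report is read as zero.) It then applies damping for a time $N$.
\end{enumerate}
A follower with $i>k$ takes part in the damping intervals only, and applies zero input otherwise.

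We call this the \emph{universal law}. Follower $i$ needs only $\sigma$, the time, its own index, the indices of its neighbors and its own desired bearings. The timetable is deterministic, the input is an ordinary locally bounded function, and the closed loop can be solved uniquely, interval by interval.

\begin{Theorem}\label{th2}
For every network and every class $\DD$ satisfying Assumptions \ref{a1} to \ref{a3}, we have $\bar\gamma=\gd(\DD)$, and the universal law achieves every level $\gamma>\gd(\DD)$ on $\DD$. In particular, for every initial error,
\[
\limsup_{T\to\infty}\ \sup_{d_f\in\DD}\frac{\Ex J_T}T\le\gd(\DD).
\]
\end{Theorem}

\begin{Proof}
By Lemma \ref{hand}, it suffices to show that the universal law achieves every $\gamma>\bar\gamma$. Put $\varepsilon=(\gamma-\bar\gamma)/7$. Within stage $k$, $\tO(y)$ denotes a quantity bounded by $y(\log N)^K$. By \eqref{Nk}, the numbers $k$, $E_k$, $\bar u_k$, the length of the list and the duration of signaling are all $\tO(1)$. For large $k$, so is $1/\varepsilon$. All estimates below are uniform over $d_f\in\DD$.

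\emph{Step 1: bounds that hold for any positions of the pointers.}
Call the end of a damping interval a checkpoint. By Lemma \ref{lib}(i), a trial that starts from an error $x$ has cost and squared terminal error at most $k^K(\|x\|^2+E_k)$. A pulse does not change the error at the end of its slot, since $\psi(0)=\psi(1)=\int_0^1\psi\,\dd\tau=0$. So signaling that starts from $x$ ends with an error of size $\tO(1+\|x\|)$. By \eqref{dest}, from some stage $k_0$ on, the errors $x$ and $x^+$ at consecutive checkpoints satisfy
\begin{equation}\label{contr}
\|x^+\|\le\tfrac12\|x\|+\xi,\qquad \|\xi\|_r\le K\sqrt r\quad(r\ge1),
\end{equation}
where $\xi\ge0$ is independent of the history up to the earlier checkpoint. Before stage $k_0$, the closed loop is a linear system with bounded inputs and Gaussian noise on a fixed time interval. Hence, at the $j$th checkpoint after the start of stage $k_0$,
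\begin{equation}\label{apr}
\|x\|_r\le K\sqrt r\,(1+2^{-j}\|x(0)\|).
\end{equation}

Any time $t$ in a stage $k\ge4$ satisfies $t\ge N^{11}$, because stage $k-1$ has $N^{11}$ rounds. With \eqref{apr} and the input bounds, this gives $\|x(t)\|_4\le K(1+t)(1+\|x(0)\|)$ for all $t$. The second inequality in \eqref{lev} follows.

For large $t$, the round that contains $t$ lasts at most $N^{10}\le t^{10/11}$, and the checkpoints before $t$ are at most $2t^{1/11}$ apart. Let $t_0=c_0(1+\|x(0)\|)$, where $c_0$ is a large constant that may depend on $\varepsilon$. Call a round \emph{late} if it starts after $t_0$. In a late round, $k$ is as large as we need and $2^{-j}\|x(0)\|\le1$. Therefore
\begin{equation}\label{mom}
\|x\|_r\le K\sqrt r\ \text{ at checkpoints},\qquad
\|x(t)\|_4+\|\dot x(t)\|_4=\tO(1)\ \text{ during testing}.
\end{equation}
In Steps 2 and 3, we fix an epoch of a late round and write $J$ for the cost of its testing part.

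\emph{Step 2: all followers learn the cost.}
Consider a sampling interval $[t,t+\delta]$, and let $\bar y$ be the mean of $C_ix$ on it. The corresponding summand in \eqref{est}, minus $\int_t^{t+\delta}\|C_ix\|^2\dd\tau$, equals
\begin{align*}
&\Big[2\sigma(C_ix(t))^T\Delta W_i+\sigma^2\big(\|\Delta W_i\|^2/\delta-\dim Y_i\big)\Big]\\
&\quad+\Big[2\sigma(\bar y-C_ix(t))^T\Delta W_i-\int_t^{t+\delta}\|C_ix-\bar y\|^2\dd\tau\Big].
\end{align*}
By \eqref{mom}, the first bracket is a martingale difference with variance $\tO(1)$, and the second has mean absolute value $\tO(\delta^{3/2})$. Summing over the $L/\delta$ intervals gives
\[
\frac1L\,\Ex\Big|\hat J_i-\int\|C_ix\|^2\dd t\Big|=\tO\big((L\delta)^{-1/2}+\delta^{1/2}\big)=\tO(N^{-2}).
\]
In particular, $\Ex|\hat J_i|/L=\tO(1)$. By Markov's inequality, outside an event of probability $\tO(N^{-2})$, all $\hat J_i/L$ lie in $[-N^2,N^2]$ and the sum of the reports is within $\varepsilon$ of $J/L$.

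Next, $\int_0^1\psi^TP_{ij}\psi\,\dd\tau=\operatorname{tr}P_{ij}=d-1\ge1$. The statistic $-\int\psi^T\dd Y_{ij}^v$ therefore equals $N^2(d-1)$ if $j$ sends a pulse and $0$ otherwise, up to an error of root mean square $\tO(1)$. By Chebyshev's inequality, all slots are read correctly except with probability $\tO(N^{-4})$. In that case, Assumption \ref{a2} and $n\le k$ imply that, after $k$ sweeps, every table contains exactly the reports of all followers.

\emph{Step 3: one tuple passes the test.}
By Lemmas \ref{hand} and \ref{lib}, some $F^*\in\LL_k$ satisfies \eqref{good}. Let $A$ be the event that all followers use $F^*$ in this epoch. It is determined at the start of the epoch. Let $x_j$ and $x_{j+1}$ be the errors at the start and end of the $j$th cycle, let $c_j$ be its cost, and let $\Ex_j$ be the expectation given the history up to its start.

Work on $A$. The disturbance seen by each trial belongs to $\DD$, by Assumption \ref{a3}. If $\|x_j\|\le R_k$, then \eqref{good} and the bound on the cost of damping give $\Ex_jc_j\le(\bar\gamma+\varepsilon)k$. Otherwise, $\Ex_jc_j\le k^K(\|x_j\|^2+E_k)$. In both cases, for large $k$,
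\[
\Ex_jc_j\le(\bar\gamma+\varepsilon)k+\Phi(\|x_j\|),\qquad \Phi(y)=E_k^2\,(y/R_k)^{R_k}.
\]
If a nonnegative random variable satisfies $\|y\|_r\le K\sqrt r$ for all $r\ge1$, then $\|\Phi(y)\|_2\le(K/\sqrt{R_k})^{R_k}\le1$ for large $k$. This applies to $\|x_j\|$ and to $2\xi$. By \eqref{contr} and convexity, $2\Phi(\|x_{j+1}\|)\le\Phi(\|x_j\|)+\Phi(2\xi)$. Hence
\[
\zeta_j=c_j+2\Phi(\|x_{j+1}\|)-2\Phi(\|x_j\|)\quad\text{satisfies}\quad \Ex_j\zeta_j\le(\bar\gamma+\varepsilon)k+1\ \text{ on }A .
\]
By \eqref{mom}, $\|\zeta_j\|_2=\tO(1)$. So the martingale sum $M=\sum_j(\zeta_j-\Ex_j\zeta_j)$ has $\|M\|_2=\tO(N^4)$. On $A$,
\[
J\le N^8\big((\bar\gamma+\varepsilon)k+1\big)+2\Phi(\|x_1\|)+M .
\]
By Chebyshev's inequality, the probability that $A$ occurs and $J>(\bar\gamma+2\varepsilon)L$ is $\tO(N^{-8})$.

\emph{Step 4: the cost of a late round.}
Except with probability $\tO(1/N)$, none of the exceptional events of Steps 2 and 3 occurs in any of the $N$ epochs of the round. Suppose that none occurs. Then all pointers agree throughout the round. Choose a listed value $\alpha^*\in[\bar\gamma+3\varepsilon,\bar\gamma+4\varepsilon]$. The pointers cannot move past $(F^*,\alpha^*)$, since at that pair the sum of the reports is at most $\bar\gamma+3\varepsilon$. Every pair in use therefore has $\alpha\le\alpha^*$, and every epoch in which the pointers do not move has $J\le(\bar\gamma+5\varepsilon)L$. The pointers move only $\tO(1)$ times.

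Let $J^{(e)}$ be the testing cost of epoch $e$, and let $I_e$ be the indicator of $J^{(e)}>(\bar\gamma+5\varepsilon)L$. We have shown that $\sum_e\Ex I_e=\tO(1)+N\,\tO(1/N)=\tO(1)$. By \eqref{mom}, $\|J^{(e)}\|_2=\tO(L)$. The Cauchy--Schwarz inequality now gives $\sum_e\Ex I_eJ^{(e)}=\tO(L\sqrt N)$. Signaling and updating have expected cost $\tO(N^4)$ per epoch. So the expected cost of the round is at most
\[
(\bar\gamma+5\varepsilon)NL+\tO(L\sqrt N)+\tO(N^5)\le(\bar\gamma+6\varepsilon)NL,
\]
while its length is at least $NL$.

\emph{Step 5: summation.}
The rounds that are not late end before $2t_0$. For $T\ge t_0$, the rounds that meet $[0,T]$ end before $T+T^{10/11}$. Thus, for all $T$,
\[
\Ex J_T\le\Ex J_{2t_0}+(\bar\gamma+6\varepsilon)(T+T^{10/11}).
\]
By Step 1, $\Ex J_{2t_0}$ is bounded by a polynomial in $\|x(0)\|$. The second term is at most $\gamma T$ plus a constant. This proves the first inequality in \eqref{lev}.
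\end{Proof}

\medskip
We finally combine the two theorems. A set of signals is said to have \emph{zero entropy} if, for each $\varepsilon>0$, its restrictions to $[0,T]$ can be covered by $e^{o(T)}$ balls of radius $\varepsilon$ in the uniform norm.

\begin{Corollary}\label{cor}
Let Assumptions \ref{a1} to \ref{a3} hold.
\begin{enumerate}
\item[(i)] If $\DD$ is a product class, then
\[
\gc(\DD)\le\gd(\DD)\le\frac{12}\lambda\,\gc(\DD).
\]
In particular, if $\gc(\DD)=0$, then the universal law gives, for all $d_f\in\DD$ and all initial errors,
\begin{equation}\label{rej}
\lim_{T\to\infty}\frac1T\int_0^T\Ex\big(\|\tilde p\|^2+\|\tilde v\|^2\big)\dd t=0 .
\end{equation}
\item[(ii)] If each set $\{d_i:d_f\in\DD\}$ has zero entropy, then $\gd(\DD)=0$. In particular, the universal law gives \eqref{rej} for every almost periodic disturbance.
\end{enumerate}
\end{Corollary}

\begin{Proof}
(i) Let a centralized law achieve a level $\gamma$. Apply Theorem \ref{th1} with $T=k$, where $\mathcal S_i$ consists of the triples with $\|\col(\tilde p_i(0),\tilde v_i(0))\|\le R_k$ and $d_i\in\DD_i$. We can take $X=\gamma k+o(k)$. The candidates are bounded by $Kk^2$, so the resulting law is allowed in \eqref{Vk} for large $k$. Hence $\bar\gamma\le12\gamma/\lambda$, and Theorem \ref{th2} gives the claim.

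(ii) Fix an integer $\ell\ge2$, and consider the paths $w_i$ generated by $d_f\in\DD$ and $\|x(0)\|\le R_k$. Cover the signals $d_i$ on $[0,k+\ell]$ by $e^{o(k)}$ balls of radius $\ell^{-3}$. Group the paths according to a ball that contains $d_i$, and according to the roundings of $w_i(j\ell)$, $0\le j\le\lceil k/\ell\rceil$, to the lattice $\ell^{-1}\mathbb Z^d$. The second differences of the sequence $w_i(j\ell)$ are bounded by $K\ell^2$. So there are at most $e^{o(k)}(K\ell^3)^{dk/\ell}$ groups.

On each interval $[j\ell,(j+1)\ell]$, the difference of two paths in one group is within $3/\ell$ of an affine function, and it is at most $K/\ell$ at both endpoints. It is therefore at most $K/\ell$ on $[0,k]$. Take one candidate from each group and let $\pi_i$ be uniform. The candidates are again bounded by $Kk^2$, and Lemma \ref{oracle} gives $\bar\gamma\le K(\log\ell)/\ell$. Letting $\ell\to\infty$ gives $\gd(\DD)=\bar\gamma=0$.

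Finally, the shifts of an almost periodic signal are totally bounded in the uniform norm on $[0,\infty)$. They form a class that satisfies Assumption \ref{a3} and has zero entropy.
\end{Proof}

\begin{Remark}
Corollary \ref{cor} covers trigonometric polynomials with an unknown number of unknown frequencies, and continuous periodic signals of unknown period and shape. Unlike the laws of \cite{ch23}, the universal law uses no absolute velocity. Theorem \ref{th2} also applies to classes of positive or infinite entropy. For example, on all signals with a given bound, the universal law is asymptotically as good as every distributed law of Definition \ref{level} that is tuned to this bound, whether smooth or discontinuous.
\end{Remark}

\begin{Remark}
Theorem \ref{th2} determines what is attainable and is not a practical design. The sets $\LL_k$ come from a compactness argument, the transients are very long, and the inputs are not uniformly bounded. The pulses are rare but large, so the guarantee concerns time averages and does not give convergence at each instant. Collision avoidance is not addressed. The laws remain defined at collisions, since \eqref{meas} involves only the desired bearings.
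\end{Remark}

\section{Conclusion}\label{sec4}

We have studied bearing-based formations of double integrators with noisy relative measurements and a general bounded, shift-invariant class of disturbances, on undirected localizable networks with connected followers. For product classes, the absence of communication multiplies the optimal long-run error by at most $12/\lambda$. For every class, the absence of a disturbance model and of global knowledge of the network causes no further loss. It remains open whether the dependence on $\lambda$ is necessary, and whether similar results hold with bounded inputs or with bearing-only measurements.

\begin{thebibliography}{99}

\bibitem{zz16} S. Zhao and D. Zelazo, ``Localizability and distributed protocols for bearing-based network localization in arbitrary dimensions,'' \emph{Automatica}, vol. 69, 2016.

\bibitem{zz17} S. Zhao and D. Zelazo, ``Translational and scaling formation maneuver control via a bearing-based approach,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 4, 2017.

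\bibitem{trinh21} M. H. Trinh, Q. V. Tran, D. V. Vu, P. D. Nguyen, and H.-S. Ahn, ``Robust tracking control of bearing-constrained leader-follower formation,'' \emph{Automatica}, vol. 131, 2021.

\bibitem{nguyen23} T. T. Nguyen et al., ``Bearing-constrained leader-follower formation of single-integrators with disturbance rejection: Adaptive variable-structure approaches,'' arXiv:2305.19353, 2023.

\bibitem{trinh26} M. H. Trinh, C. V. Nguyen, Q. V. Tran, and T. V. Pham, ``Adaptive stabilization of a leaderless bearing-constrained formation with disturbances,'' arXiv:2609.06355, 2026.

\bibitem{ch23} H. Cheng and J. Huang, ``Bearing-based formation with disturbance rejection,'' arXiv:2308.15260, 2023.

\bibitem{he26} C. He and J. Huang, ``A canonical internal model for disturbance rejection for a class of nonlinear systems subject to trigonometric-polynomial disturbances,'' arXiv:2601.09471, 2026.

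\bibitem{li26} B. Li and G. Weiss, ``Adaptive output regulation of linear systems with unknown harmonic exosystems and additive noise,'' arXiv:2611.12768, 2026.

\bibitem{wits68} H. S. Witsenhausen, ``A counterexample in stochastic optimum control,'' \emph{SIAM J. Control}, vol. 6, 1968.

\bibitem{wonham} W. M. Wonham, ``Some applications of stochastic differential equations to optimal nonlinear filtering,'' \emph{SIAM J. Control}, vol. 2, 1965.

\bibitem{koolen} W. M. Koolen and T. van Erven, ``Second-order quantile methods for experts and combinatorial games,'' in \emph{Proc. Conf. Learning Theory}, 2015.

\bibitem{ghai} U. Ghai, U. Madhushani, N. Leonard, and E. Hazan, ``A regret minimization approach to multi-agent control,'' in \emph{Proc. Int. Conf. Machine Learning}, 2022, arXiv:2201.13288.

\bibitem{duncan} T. E. Duncan, ``On the calculation of mutual information,'' \emph{SIAM J. Appl. Math.}, vol. 19, 1970.

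\bibitem{mart} B. M{\aa}rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Syst. Control Lett.}, vol. 6, 1985.

\bibitem{saf} M. G. Safonov and T.-C. Tsao, ``The unfalsified control concept and learning,'' \emph{IEEE Trans. Autom. Control}, vol. 42, 1997.

\bibitem{kob} H. Kobayashi, H. Hanafusa, and T. Yoshikawa, ``Controllability under decentralized information structure,'' \emph{IEEE Trans. Autom. Control}, vol. 23, 1978.

\bibitem{saldi} N. Saldi, S. Y\"uksel, and T. Linder, ``Finite model approximations and asymptotic optimality of quantized policies in decentralized stochastic control,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.

\bibitem{furst} H. Furstenberg, ``Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation,'' \emph{Math. Systems Theory}, vol. 1, 1967.

\bibitem{lpp} N. Lev, R. Peled, and Y. Peres, ``Separating signal from noise,'' \emph{Proc. London Math. Soc.}, vol. 110, 2015.

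\bibitem{ls} R. S. Liptser and A. N. Shiryaev, \emph{Statistics of Random Processes I: General Theory}, 2nd ed. Springer, 2001.

\bibitem{lehec} J. Lehec, ``Representation formula for the entropy and functional inequalities,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 49, 2013.

\end{thebibliography}

\end{document}
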